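# The critical sample size of the AIC for large Gaussian vector autoregressions, and a correction of the likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multivariate linear regression, Akaike's information criterion (AIC) can be consistent when the dimension grows. We study the corresponding question for the order of a stationary Gaussian vector autoregression with dimension $p$, true order $r$, largest candidate order $k$ and sample size $n$. The standardized spectral density is bounded above and below, but no sparsity or rank condition is imposed. When $p\to\infty$, $kp/n\to0$ and $\log k=O(p)$, the critical sample size of the AIC over this class is of order $r^2p$, not $rp$. The AIC is consistent under a signal condition if $r^2p/n$ is small. For an explicit model with independent components, the AIC and the bias-corrected AIC fail if $r^2p/n$ is large, and every penalty proportional to the number of parameters fails if $r^3p^2/n^2\to\infty$. When $\limsup(k+1)p/n<1$ and $\log p/\log n\to1$, we derive a variational formula for the maximum log-likelihood. It differs from the regression formula by a term that depends on the dynamics and can only favor overfitting. We remove this term by a concave program without tuning parameters, provided that the leverage of every frequency stays below one. Under a signal condition, the corrected criterion is then consistent with $n$ of order $kp$.

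**MSC 2020 subject classifications:** Primary 62M10; secondary 62E20, 60B20.
**Keywords and phrases:** AIC, bias-corrected AIC, BIC, high-dimensional asymptotic framework, leverage, order selection, vector autoregression.

## 1. Introduction

Let $y_{1-k},\dots,y_n$ be observations of a $p$-dimensional time series, where $n-(k+1)p-1>0$. Put $Y=(y_1,\dots,y_n)'$, and let $X_j$ be the $n\times jp$ matrix whose $t$th row is $(y_{t-1}',\dots,y_{t-j}')$. The candidate model $j\in\{0,\dots,k\}$ is the Gaussian vector autoregression (VAR) of order $j$. It regresses $Y$ on $X_j$ with unrestricted coefficient and covariance matrices. The data are assumed to come from the stationary solution of

$$
y_t=A_1y_{t-1}+\dots+A_ry_{t-r}+\varepsilon_t,\qquad \varepsilon_t\sim\text{i.i.d. }N_p(0,\Sigma_*). \tag{1.1}
$$

Choosing the order of an autoregression is one of the original uses of the AIC [1]. For fixed $p$ the AIC overestimates the order with positive limiting probability [19], whereas criteria such as the BIC are consistent very generally [11]. The limiting probability of overestimation decreases with the dimension [15], and the AIC has been recommended for large systems [7]. A bias-corrected AIC ($\mathrm{AIC_c}$) for the VAR, with the same penalty as in regression, was proposed in [9].

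For regression on nonstochastic variables, Yanagihara, Wakaki and Fujikoshi [22] let $p$ and $n$ diverge together. Under conditions on the noncentrality matrix, they proved that the AIC is consistent when $\lim p/n$ is below approximately $0.797$, and that the $\mathrm{AIC_c}$ is consistent whenever $\lim p/n<1$. They suggested that bias correction helps to select the true model, and they named time series among the subjects for further work. Proportionally many explanatory variables and nonnormal errors were treated in [2].

These results rest on the fact that the likelihood ratio of two overspecified models has a distribution free of the regression coefficients. This is false for a VAR, and the existing theory for $p$ proportional to $n$ avoids the difficulty. The singular values of lag matrices are studied in [10] for white noise. The limits of cointegration statistics in [14, 6] assume that the error-correction coefficient matrices have rank $o(p)$, and [6] anticipates a different behavior otherwise. We know of no earlier limit of the VAR likelihood for general coefficient matrices when $p$ is proportional to $n$.

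We use two asymptotic frameworks, which overlap. In both, $r$, $k$ and the parameters may change with $n$.

- A small-ratio (SR) framework: $p\to\infty$, $kp/n\to0$ and $\log k=O(p)$.
- A high-dimensional (HD) framework: $\limsup(k+1)p/n<1$ and $\log p/\log n\to1$. It includes the case of fixed $k$ and $p/n\to c_0\in(0,1/(k+1))$.

Throughout, the standardized spectral density is bounded above and below. Under the SR framework, we prove that a redundant lag improves twice the log-likelihood by $p^2$ plus an explicit term, which can be of order $r^2p^3/n$. As a result, the usual criteria can all overestimate the order although the number of coefficients per equation is a vanishing fraction of $n$. Under the HD framework, we determine the maximum log-likelihood of every candidate model, and hence the conditions for consistency of every deterministic penalty, apart from boundary cases. We then construct a data-dependent correction. Under a leverage condition, it restores the formula of the regression model.

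Below, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $*$ is the conjugate transpose. The letter $C$ denotes constants that depend only on the bounds in the assumptions and frameworks. Consistency means that the probability of selecting $r$ tends to one.

Section 2 introduces the notation and the assumptions. Section 3 states the results, and Section 4 evaluates them for a first-order model. Section 5 contains a discussion. The proofs are collected in the Appendix.

## 2. Preliminaries

Write $c=p/n$. Let $P_j$ be the projection onto the column space of $X_j$, and put $\hat\Sigma_j=Y'(I_n-P_j)Y/n$. Omitting a constant, we consider the criteria

$$
\mathrm{IC}_m(j)=\mathcal L(j)+m(j),\qquad \mathcal L(j)=n\log\det\hat\Sigma_j,
$$

and denote the minimizer by $\hat j_m$. With $q_j=jp^2+p(p+1)/2$, the standard penalties are

$$
m(j)=\begin{cases}2q_j&(\mathrm{AIC})\\ 2nq_j/\{n-(j+1)p-1\}&(\mathrm{AIC_c})\\ q_j\log n&(\mathrm{BIC})\\ q_j(1+\log n)&(\mathrm{CAIC}).\end{cases}
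$$

For the $\mathrm{AIC_c}$, we have

$$
m(j)-m(r)=\frac{(j-r)p^2(2-c-1/n)}{\{1-(j+1)c-1/n\}\{1-(r+1)c-1/n\}}. \tag{2.1}
$$

Every selection rule in this paper is invariant under nonsingular linear transformations of $y_t$. We therefore replace $y_t$ by the standardized series $\Sigma_*^{-1/2}y_t$, so that $\Sigma_*=I_p$. All further notation refers to this series. Put $\Phi(z)=I_p-\sum_{l=1}^rA_lz^l$ and $\Psi(z)=\Phi(z)^{-1}=\sum_{l\ge0}\Psi_lz^l$.

**Assumption 1.** $1\le r\le k$ and $A_r\ne O$.

**Assumption 2.** $\Phi(z)$ is nonsingular for $|z|\le1$, and there is a constant $K>1$ such that $\|\Phi(z)\|^2\le K$ and $\|\Psi(z)\|^2\le K$ for $|z|=1$.

Assumption 2 says that the spectral density $f=\Psi\Psi^*$ lies between $K^{-1}I_p$ and $KI_p$. Such bounds are standard for large VARs; see [4].

We measure the signal by $\delta_*=\|A_r\|_F^2/p$. Let $\Sigma_j$ be the error covariance matrix of the best linear predictor of order $j$. Then $\Sigma_{r-1}-\Sigma_r=A_rSA_r'$, where $S\ge K^{-1}I_p$ is the covariance matrix of $y_{t-r}$ given the intermediate lags. Hence

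$$
\log\det\Sigma_j\ge\operatorname{tr}\{\Sigma_{r-1}^{-1}(\Sigma_{r-1}-\Sigma_r)\}\ge p\delta_*/K^2\qquad(j<r). \tag{2.2}
$$

For a function of $z=e^{i\theta}$, let $\langle\cdot\rangle$ denote its average over the unit circle. A *weight* is a positive continuous function with $w(\bar z)=w(z)$. Put $x_{s,t}=(y_t',\dots,y_{t-s+1}')'$ and $e_s=(1,z,\dots,z^{s-1})'$, and define

$$
F_s=e_se_s^*\otimes f,\qquad T_s(w)=\langle wF_s\rangle,\qquad h_s[w]=\frac wn\operatorname{tr}\{T_s(w)^{-1}F_s\}.
$$

The matrix $T_s=T_s(1)$ is the covariance matrix of $x_{s,t}$, and $K^{-1}I\le T_s\le KI$. We call $h_s=h_s[1]$ the *leverage* of the frequency $\theta$. Its average is $sc$. It is nondecreasing in $s$, because $nh_s$ is the sum of the squared norms of the transfer functions of an orthonormal basis of the span of $x_{s,t}$.

Let $\mathcal A$ be the companion matrix of (1.1), with eigenvalues $\lambda_1,\dots,\lambda_{rp}$. For $s\ge r$, the process $x_{s,t}$ is a first-order VAR, and $\operatorname{tr}(T_s^{-1}E[x_{s,t+l}x_{s,t}'])=\operatorname{tr}\mathcal A^l$ for $l\ge1$. Since $\det\Phi(z)=\det(I-z\mathcal A)$, this gives

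$$
h_s=sc+g\quad(s\ge r),\qquad g=\frac2n\operatorname{Re}\sum_{l\ge1}z^l\operatorname{tr}\mathcal A^l=-\frac2n\operatorname{Re}\operatorname{tr}(z\dot\Phi\Psi), \tag{2.3}
$$

where $\dot\Phi=d\Phi/dz$. Bernstein's inequality for polynomials gives $\|\dot\Phi(z)\|\le rK^{1/2}|z|^{r-1}$ for $|z|\ge1$. Thus $\|\Psi(z)\|\le2K^{1/2}$ for $|z|^r\le K_1=1+1/(2K)$, and

$$
|g|\le2Krc,\quad |dg/d\theta|\le Cr^2c,\quad \|\Psi_l\|\le2K^{1/2}K_1^{-l/r},\quad |\lambda_i|\le K_1^{-1/r}. \tag{2.4}
$$

For weights $w,\tilde w$ and a convex function $\chi$, we will also use

$$
n^{-1}\operatorname{tr}\chi\big(T_s(w)^{-1}T_s(\tilde w)\big)\le\langle h_s[w]\,\chi(\tilde w/w)\rangle. \tag{2.5}
$$

To see this, take eigenvectors $u_i$ that are orthonormal for $T_s(w)$. The $i$th eigenvalue is the mean of $\tilde w/w$ under the density $w\,u_i'F_su_i$. Apply Jensen's inequality and sum over $i$.

The last assumption is needed only for the corrected criterion.

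**Assumption 3.** $\limsup\max_{|z|=1}h_{k+1}(z)<1$, that is,

$$
\limsup\ \max_{|z|=1}\frac1n\left\{(k+1-r)p+\sum_{i=1}^{rp}\frac{1-|\lambda_i|^2}{|1-\lambda_iz|^2}\right\}<1.
$$

This is a frequency-by-frequency version of $\limsup(k+1)p/n<1$. By (2.4), it holds if $\limsup(k+1+2Kr)p/n<1$.

## 3. Main results

We begin with the SR framework. Let $b_t$ be the error of the best linear predictor of $y_{t-r}$ from $y_{t-r+1},\dots,y_t$, standardized to have covariance matrix $I_p$. Write $b_t=\sum_{i\ge0}B_i\varepsilon_{t-i}$ and $B(z)=\sum_iB_iz^i$. By the Markov property, $b_t$ is independent of $\{y_u:u>t-r\}$. Hence $\{b_t\}$ is white noise, and $B(z)$ is unitary on the unit circle. For $l\ge1$, define

$$
\beta_l=\frac1n\sum_{i=1}^{rp}\lambda_i^lB(\lambda_i)=\frac1n\sum_{i\ge0}B_i\operatorname{tr}\mathcal A^{l+i}=\langle gz^lB\rangle. \tag{3.1}
$$

Sums over eigenvalues of this kind appear in the fixed-dimensional bias formula of Pope [17]. The following theorem, proved in Appendix A.1, identifies their effect on the likelihood.

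**Theorem 3.1.** *Suppose that assumptions 1 and 2 hold. Under the SR framework, uniformly in $r<j\le k$,*

$$
\frac{\mathcal L(r)-\mathcal L(j)}{(j-r)p^2}=1+\frac{n}{(j-r)p^2}\sum_{l=1}^{j-r}\|\beta_l\|_F^2+o_p\!\left(1+\frac{r^2p}n\right).
$$

*The second term on the right is at most $4K^2r^2p/n$.*

The order $r^2p/n$ is attained when seasonal and nonseasonal series are analyzed together. Fix $a\in(0,1)$, put $p_1=\lfloor2p/3\rfloor$, and consider the independent components

$$
y_{t,i}=ay_{t-r,i}+\varepsilon_{t,i}\quad(i\le p_1),\qquad y_{t,i}=ay_{t-1,i}+\varepsilon_{t,i}\quad(i>p_1). \tag{3.2}
$$

This model satisfies assumption 2 with $K=(1-a)^{-2}$, so the class defined by any $K>1$ contains such a model. The next corollary is proved in Appendix A.3.

**Corollary 3.1.** *Suppose that assumptions 1 and 2 hold, and consider the SR framework. In (i) and (ii), let $m(j)-m(r)=\alpha_n(j-r)p^2\{1+o(1)\}$ uniformly in $j$, where $\liminf\alpha_n>1$.*

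*(i) The $\mathrm{IC}_m$ is consistent if*

$$
\limsup\frac{r^2p}{(\alpha_n-1)n}<\frac1{4K^2}\qquad\text{and}\qquad\frac{n\delta_*}{\alpha_nrp}\to\infty.
$$

*(ii) In the model (3.2) with $k>r$, $P(\hat j_m=r)\to0$ if*

$$
\liminf\frac{r^2p}{(\alpha_n-1)n}>\frac{27}{4a^4}.
$$

*If in addition $\alpha_nrp/n\to0$, then $P(\hat j_m>r)\to1$.*

*(iii) In the model (3.2) with $k>r$, suppose that $r^3p^2/n^2\to\infty$. Then, with probability tending to one, there is no real $\alpha$ for which $r$ minimizes $\mathcal L(j)+\alpha q_j$.*

Here $\alpha_n=2$ for the AIC and the $\mathrm{AIC_c}$, so (i) and (ii) locate their critical sample size at the order $r^2p$. For example, if $r$ and $p$ are of order $n^{2/5}$ and $k=r+1$, all four standard criteria overestimate the order of (3.2), although $kp/n\to0$. In the situation of (iii), even a data-dependent choice of the penalty coefficient cannot help.

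We turn to the HD framework. Define

$$
\omega(j)=-\int_{jc}^{(j+1)c}\log(1-x)\,dx,\qquad
\rho_s=\sup_{\langle w\rangle=1}\left\{\langle\log w\rangle-\frac1n\log\frac{\det T_s(w)}{\det T_s}\right\}, \tag{3.3}
$$

where the supremum is over weights and $\rho_0=0$. The next theorem, proved in Appendix A.4, covers underspecified as well as overspecified models.

**Theorem 3.2.** *Suppose that assumptions 1 and 2 hold. Under the HD framework, there is $\gamma>0$ such that, uniformly in $0\le j\le k$,*

$$
\frac{\mathcal L(j)}{n^2}=\ell(j)+O_p(n^{-\gamma}),\qquad \ell(j)=\frac1n\log\det\Sigma_j-\omega(j)-(\rho_{j+1}-\rho_j).
$$

Since $n^{2-\gamma}=o(p^2)$, we immediately obtain the conditions for consistency.

**Corollary 3.2.** *In the setting of Theorem 3.2, let $m$ be any deterministic penalty, and put*

$$
\Delta_n=p^{-2}\min_{j\ne r}\big[n^2\{\ell(j)-\ell(r)\}+m(j)-m(r)\big].
$$

*Then $P(\hat j_m=r)\to1$ if $\liminf\Delta_n>0$, and $P(\hat j_m=r)\to0$ if $\limsup\Delta_n<0$.*

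For an overspecified regression on $jp$ nonstochastic variables, the Wishart distribution gives only the first two terms of $\ell(j)$. In the VAR, for $j>r$,

$$
\ell(r)-\ell(j)=\omega(j)-\omega(r)+\kappa(j),\qquad \kappa(j)=(\rho_{j+1}-\rho_j)-(\rho_{r+1}-\rho_r).
$$

The following theorem, proved in Appendix A.7, shows that regression is the most favorable case. For fixed orders, it also determines exactly when the regression formula remains valid.

**Theorem 3.3.** *Suppose that assumptions 1 and 2 hold, and let $r<j\le k$.*

*(i) $\kappa(j)$ is nonnegative and nondecreasing in $j$.*

*(ii) Let $r,j,k$ be fixed and $c\to c_0\in(0,1/(k+1))$. Then $\kappa(j)\to0$ if and only if $p^{-1}\operatorname{tr}\mathcal A^l\to0$ for every $l\ge1$.*

The condition in (ii) holds for coefficient matrices of rank $o(p)$. It fails as soon as the average own-lag coefficient $p^{-1}\operatorname{tr}A_1$ does not tend to zero.

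Finally, we remove the term $\rho_{j+1}-\rho_j$ without estimating the coefficient matrices. For an $n\times q$ matrix $Z$ of rank $q<n$, let the columns of $N$ be an orthonormal basis of the orthogonal complement of its column space. Define

$$
\mathcal R(Z)=\max\{\log\det(N'WN):\ W\text{ symmetric circulant},\ W\ge O,\ \operatorname{tr}W=n\}.
$$

This is the maximum of a concave function of $\lfloor n/2\rfloor+1$ eigenvalues over a simplex, and $\mathcal R(X_0)=0$. The corrected criterion is

$$
\mathrm{IC}^\dagger_m(j)=\mathcal L^\dagger(j)+m(j),\qquad \mathcal L^\dagger(j)=\mathcal L(j)+n\{\mathcal R((Y,X_j))-\mathcal R(X_j)\}.
$$

The next two results are proved in Appendices A.8 and A.9.

**Theorem 3.4.** *Suppose that assumptions 1 and 2 hold, and consider the HD framework. Let $Z$ be $X_s$ with $s\le k$, or $(Y,X_{s-1})$ with $s\le k+1$, and put $h_s^+=\max(h_s,1)$. There is $\gamma>0$ such that, uniformly in $s$,*

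$$
n^{-1}\mathcal R(Z)\le\rho_s-\langle h_s^+-1-\log h_s^+\rangle+O_p(n^{-\gamma}). \tag{3.4}
$$

*If assumption 3 also holds, then $n^{-1}\mathcal R(Z)=\rho_s+O_p(n^{-\gamma})$ uniformly in $s$. Consequently, uniformly in $0\le j\le k$,*

$$
\frac{\mathcal L^\dagger(j)}{n^2}=\frac1n\log\det\Sigma_j-\omega(j)+O_p(n^{-\gamma}).
$$

By (3.4), $n^{-1}\mathcal R(Z)$ underestimates $\rho_s$ when the leverage exceeds one on a nonnegligible set by a nonnegligible amount. The level one in assumption 3 is therefore the true limit of this correction.

**Corollary 3.3.** *Suppose that assumptions 1, 2 and 3 hold, and consider the HD framework.*

*(i) With the penalty of the $\mathrm{AIC_c}$, the probability that $\mathrm{IC}_m^\dagger$ overestimates the order tends to zero. The same holds for the penalty of the AIC if $\limsup(k+1)c<1/2$. In either case, $\mathrm{IC}_m^\dagger$ is consistent if $n\log\det\Sigma_j\ge m(r)-m(j)$ for all $j<r$.*

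*(ii) With $m(j)=n^2\omega(j)+jp^2/\log n$, $\mathrm{IC}_m^\dagger$ is consistent whenever $\liminf\delta_*>0$.*

As an example, take (3.2) with $r\sim(\log n)^4$, $p\sim n/(\log n)^5$ and $k=r+1$. By Corollary 3.1(iii), no penalty proportional to $q_j$ is consistent for the ordinary likelihood. By (2.2) and Corollary 3.3(i), Akaike's penalty is consistent for the corrected one.

## 4. Numerical illustration

We evaluate Theorem 3.2 for $r=1$ and $A_1=aI_p$ with $0<a<1$. The numbers below are values of the limiting formulas, not simulation results.

Put $d=1-sc$. By (2.5), a weight with $w_0+h_s[w_0]=1$ yields the maximizer $w_0/d$ in (3.3); see Appendix A.7. Try $w_0=|1-az|^2/(\sigma^2|1-bz|^2)$. Then $w_0f$ is a first-order spectral density, and (2.3) gives $h_s[w_0]=(s-1)c+c(1-b^2)/|1-bz|^2$. The equation holds if $\sigma^2=a/\{(d+c)b\}$ and $b$ is the root in $(0,a)$ of

$$
a\{d+(d+2c)b^2\}=(1+a^2)(d+c)b.
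$$

Substitution gives

$$
\rho_s=c\log\frac{1-b^2}{1-a^2}+d\log\frac{(d+c)b}{da}\qquad(s\ge1).
$$

Let $\nu(x)=x\log x$. The regression value of $\ell(1)-\ell(2)$ is $\nu(1-3c)-2\nu(1-2c)+\nu(1-c)$. If we let $a\to1$ after $n\to\infty$, then $b\to d/(d+2c)$, and $\ell(1)-\ell(2)$ tends to $\nu(1-3c)-\nu(1-2c)-2\nu(1-c)-\nu(1+c)$.

**Table 1.** *Limit of $\{\mathcal L(1)-\mathcal L(2)\}/p^2$*

| $c_0$ | 0.10 | 0.20 | 0.22 | 0.30 |
|---|---|---|---|---|
| Regression value | 1.25 | 1.70 | 1.83 | 2.81 |
| VAR, $a\to1$ | 1.37 | 1.96 | 2.13 | 3.27 |

The AIC prefers order 2 to the true order when the entry exceeds 2. The regression formula places this boundary at $c_0\approx0.24$. Strong persistence moves it to $c_0\approx0.21$.

## 5. Conclusion and discussion

For Gaussian VARs with a well-conditioned standardized spectral density, a large dimension can make the AIC consistent, as it does in regression. The price is higher, however. Under the SR framework, the worst case over this class requires a sample size of order $r^2p$, and the regression-based bias correction does not change that order.

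The cause is that the leverage of the lagged variables is uneven across frequencies. Under the HD framework its effect is described by $\rho_s$, and under assumption 3 it can be removed using the residual space alone. This supports the suggestion of [22] that bias correction helps selection, with the difference that our correction depends on the data.

Several questions remain. The constants in Corollary 3.1(i) and (ii) do not match. The correction is justified only when $\log p/\log n\to1$ and the leverage stays below one. Unit roots and nonnormal innovations are not covered.

## Appendix

We use the Efron–Stein inequality, the Gaussian Poincaré inequality and Gaussian concentration for Lipschitz functions [5], as well as the Hanson–Wright inequality [18]. We also use the equivalence of the moment norms of Gaussian polynomials of bounded degree.

### A.1. The proof of Theorem 3.1

We need the following lemma, which is proved in the next subsection.

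**Lemma A.1.** *Let $\hat T_s=n^{-1}\sum_{t=1}^nx_{s,t}x_{s,t}'$. Under assumption 2, for $s\le n$ and $x\ge p+\log s$,*

$$
P\big(\|\hat T_s-T_s\|>C\{(sx/n)^{1/2}+sx/n\}\big)\le Ce^{-x}.
$$

Put $\xi_t=T_r^{-1/2}x_{r,t-1}$. The vector with the three blocks

$$
\varepsilon_t,\qquad \xi_t,\qquad (b_{t-1}',\dots,b_{t-(j-r)}')'
$$

is a nonsingular linear transformation of $x_{j+1,t}$ and has identity covariance matrix. Let $G=(G_{uv})_{u,v=1}^3$ be its sample second moment matrix. Let $G_{13,l}$ and $G_{23,l}$ be the blocks belonging to $b_{t-l}$.

Apply Lemma A.1 with $x=p+2\log(k+1)=O(p)$. With probability tending to one, simultaneously in $j$,

$$
\|G-I\|\le C(jc)^{1/2},\qquad \|G_{12}\|+\|G_{22}-I\|\le C(rc)^{1/2}. \tag{A.1}
$$

The lemma also gives $E\|G\|^2\le C$.

Write $G_{uv\cdot2}=G_{uv}-G_{u2}G_{22}^{-1}G_{2v}$. We have

$$
\mathcal L(r)-\mathcal L(j)=-n\log\det\big(I_p-G_{11\cdot2}^{-1}G_{13\cdot2}G_{33\cdot2}^{-1}G_{31\cdot2}\big).
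$$

On the event (A.1), this equals $n\|G_{13\cdot2}\|_F^2\{1+O((kc)^{1/2})\}$. On the same event,

$$
n\|G_{12}(G_{22}^{-1}-I)G_{23}\|_F^2\le Cp^2(r^2c)(kc).
$$

Put $M=p^2(1+r^2c)$. By (2.4) and (3.1), $\|\beta_l\|\le2Krc$, and so $n\|\beta_l\|_F^2\le4K^2p^2r^2c$. This proves the last assertion of the theorem. By the Cauchy–Schwarz inequality, it now suffices to show that the averages over $l\le j-r$ of

$$
U_l=\big|n\|G_{13,l}-\beta_l'\|_F^2-p^2-n\|\beta_l\|_F^2\big|,\qquad V_l=n\|G_{12}G_{23,l}-\beta_l'\|_F^2
$$

are $o_p(M)$ uniformly in $j$.

We use a simple maximal bound. If $Q_l\ge0$ and $EQ_l^q\le\epsilon^q$ for all $l$, with $q\in\{1,2\}$, then Markov's inequality at dyadic values of $L$ gives

$$
P\Big(\max_{L\le k}L^{-1}\sum_{l\le L}Q_l>t\Big)\le C(\epsilon/t)^q\log(2k). \tag{A.2}
$$

*The terms $U_l$.* The matrices $\varepsilon_tb_{t-l}'$ are martingale differences. Hence $Q=n\|G_{13,l}\|_F^2$ has mean $p^2$, and $n\operatorname{tr}(G_{13,l}\beta_l)$ has second moment $n\|\beta_l\|_F^2$. The filter from $\{\varepsilon_t\}$ to $\{b_t\}$ is an isometry, so the squared gradient of $Q$ with respect to the innovations is at most $CQ\|G\|$. The Poincaré inequality gives $\operatorname{Var}Q\le Cp^2$. Therefore $E(U_l/M)^2\le C/p^2$. Since $\log k=O(p)$, (A.2) gives the required bound.

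*The mean of $G_{12}G_{23,l}$.* Apply Wick's formula to $n^{-2}\sum_{t,u}E[\varepsilon_t\xi_t'\xi_ub_{u-l}']$. One pairing vanishes, because $E[\varepsilon_t\xi_t']=O$. The other two are

$$
\frac1n\sum_{i\ge l}\Big(1-\frac in\Big)_+B_{i-l}'\operatorname{tr}\mathcal A^i,\qquad
\frac1n\sum_i\Big(1-\frac{|i|}n\Big)_+E[\varepsilon_t\xi_{t+i}']\,E[\xi_tb_{t+i-l}'].
$$

The first is $\beta_l'$ with $g$ replaced by its Fejér mean. By Parseval's identity and (2.4), it differs from $\beta_l'$ in operator norm by at most $n^{-1}\langle|dg/d\theta|^2\rangle^{1/2}\le Cr^2c/n$. The transfer function of $\xi_t$ has squared norm at most $rK^2$. By the Cauchy–Schwarz inequality and Parseval's identity, the second pairing has norm at most $rK^2/n$. Thus

$$
n\|E[G_{12}G_{23,l}]-\beta_l'\|_F^2\le CM\{(r/n)^2+p^{-2}\}=o(M).
$$

*The variance of $G_{12}G_{23,l}$.* Each entry has the form $u'v$, where $u=n^{-1}\sum_t\xi_t\zeta_t$ and $v=n^{-1}\sum_t\xi_t\tilde\zeta_t$. Here $\zeta_t$ is a coordinate of $\varepsilon_t$, and $\tilde\zeta_t$ is a coordinate of $b_{t-l}$. The summands are martingale differences, in forward and in reverse time respectively. Hence $E\|u\|^2=E\|v\|^2=rc$, and the fourth moments are at most $C(rc)^2$.

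The gradient of $u'v$ has four parts. The part obtained by varying $\zeta_t$ has squared norm $v'G_{22}v/n$. The part obtained by varying $\xi_t$ inside $u$ has squared norm

$$
n^{-2}\Big\langle\Big|\sum_{t=1}^n\zeta_tz^{-t}\Big|^2\,\big\|v'T_r^{-1/2}(e_r\otimes\Psi)\big\|^2\Big\rangle\le K^2\|\Gamma\|\,\|v\|^2/n,
$$

where $\Gamma$ is the $r\times r$ Toeplitz matrix of sample autocovariances of $\zeta_1,\dots,\zeta_n$. It satisfies $E\|\Gamma-I_r\|_F^2\le2r^2/n$. The two remaining parts are bounded in the same way, since $\{\tilde\zeta_t\}$ is also standard white noise.

The Poincaré inequality now gives $\operatorname{Var}(u'v)\le Crc(1+rn^{-1/2})/n$. Summing over the entries,

$$
nE\big\|G_{12}G_{23,l}-E[G_{12}G_{23,l}]\big\|_F^2\le Cp^2rc(1+rn^{-1/2})\le CMc^{1/2}.
$$

Since $kc\to0$, we have $c^{1/2}\log(2k)\to0$. Together with the bound on the mean, (A.2) gives the required bound for $V_l$. ∎

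### A.2. The proof of Lemma A.1

We bound a Toeplitz matrix by its symbol, as is done for scalar series in [21]. Set the series equal to zero outside $1\le t\le n$. Let $n\tilde T_s$ be the sum of the outer products of all windows of length $s$ of this padded series. Then $\tilde T_s$ is block Toeplitz, and

$$
\|\tilde T_s-E\tilde T_s\|\le\max_{|z|=1}\|\hat f(z)-E\hat f(z)\|,\qquad \hat f(z)=\frac1n\sum_{1\le t,u\le n,\ |t-u|<s}y_ty_u'z^{t-u}.
$$

For a unit vector $v\in\mathbb C^p$, $v^*\hat f(z)v$ is a quadratic form in the Gaussian vector $(v^*y_t)_{t\le n}$, whose covariance has norm at most $K$. The operator norm and the squared Frobenius norm of the matrix of this form are at most $2s/n$.

Up to a constant factor, it suffices to consider $9^{2p}$ vectors $v$ and, by Bernstein's inequality, $Cs$ points $z$. The Hanson–Wright inequality and a union bound give the asserted bound for $\tilde T_s-E\tilde T_s$.

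The difference $n(\hat T_s-\tilde T_s)$ is a signed sum of three positive semidefinite boundary terms. Each is dominated by the padded window sum of a stretch $S$ of at most $2s$ consecutive observations. Its norm is therefore at most $\max_{|z|=1}\|\sum_{t\in S}y_tz^t\|^2$. The same discretization shows that this is at most $Csx$ with probability at least $1-Ce^{-x}$. Integrating the tail gives $\|T_s-E\tilde T_s\|\le Cs(p+\log s)/n$, which completes the proof. ∎

### A.3. The proof of Corollary 3.1

With probability tending to one, $(2K)^{-1}I\le\hat T_{r+1}\le2KI$. By (A.1), the least squares estimator in the model of order $r$ also satisfies $\|\hat A_r-A_r\|\le C(rc)^{1/2}$. The sample version of (2.2) then gives, for all $j<r$,

$$
\mathcal L(j)-\mathcal L(r)\ge\frac{n\|\hat A_r\|_F^2}{4K^2}\ge\frac{np(\delta_*/2-Crc)}{4K^2}.
$$

On the other hand, $m(r)-m(j)\le2np\,\alpha_nrc$ for large $n$. Thus $P(\hat j_m<r)\to0$ if $\delta_*/(\alpha_nrc)\to\infty$. Together with Theorem 3.1, this proves (i).

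In (ii) and (iii), $r^2c$ is bounded below and $rc\to0$, so $r\to\infty$. In the model (3.2), the nonzero eigenvalues of $\mathcal A$ are the $r$th roots of $a$, each with multiplicity $p_1$, and $a$ itself. The matrix $B(z)$ is diagonal, and its last $p-p_1$ diagonal entries equal $z^{r-1}(z-a)/(1-az)$. The corresponding entries of $\beta_1$ are

$$
\frac{p_1}n\sum_{\lambda^r=a}\frac{a(\lambda-a)}{1-a\lambda}=-\frac{p_1r}n\cdot\frac{a^2-a^{r+1}}{1-a^{r+1}}.
$$

Theorem 3.1 yields

$$
p^{-2}\{\mathcal L(r)-\mathcal L(r+1)\}\ge1+\{4a^4/27+o_p(1)\}r^2c. \tag{A.3}
$$

Under the condition of (ii), it follows that $\mathrm{IC}_m(r+1)<\mathrm{IC}_m(r)$ with probability tending to one. Since $\delta_*\to2a^2/3$, the first paragraph excludes underestimation when $\alpha_nrc\to0$. This proves (ii).

Finally, if $r$ minimizes $\mathcal L(j)+\alpha q_j$, then on the event of the first paragraph

$$
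\mathcal L(r)-\mathcal L(r+1)\le\alpha p^2\le\{\mathcal L(0)-\mathcal L(r)\}/r\le np\log(4K^2)/r.
$$

This contradicts (A.3) when $r^3c^2\to\infty$, which proves (iii). ∎

### A.4. The proof of Theorem 3.2

Under the HD framework, $k=n^{o(1)}$, and $(k+1)c\le1-2\delta_0$ for some $\delta_0>0$ and all large $n$. We write $u\lesssim v$ for $u\le n^{o(1)}v$. All bounds below are uniform in $1\le s\le k+1$.

Let $Z$ have the rows $x_{s,t}'$, $1\le t\le n$. For a weight $v$, let $V$ be the symmetric circulant matrix whose eigenvalues are the values of $v$ at the $n$th roots of unity. For $\eta\ge0$, define

$$
D_\eta(v)=\inf_w\big\{n^{-1}\log\det(\eta I+\langle vwF_s\rangle)+\langle w-1-\log w\rangle\big\}.
$$

Define $D^\circ_\eta(v)$ in the same way with $\langle\cdot\rangle$ replaced by $\langle\cdot\rangle^\circ$, which is $n^{-1}$ times the sum over the nonreal $n$th roots of unity. The following lemmas are proved in the next two subsections. In both, $\eta$ is of exact order $n^{-1/8}$.

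**Lemma A.2.** *With probability $1-O(1/n)$, simultaneously for all weights with $1\le v\le1/\eta$,*

$$
\big|n^{-1}\log\det(\eta I+Z'VZ/n)-D_\eta^\circ(v)\big|\le n^{-1/3}.
$$

*If $1\le v\le C$ and $v$ has Lipschitz constant $\lesssim1$, then $|D_\eta^\circ(v)-D_\eta(v)|\le n^{-1/3}$ for large $n$.*

**Lemma A.3.** *There is $\gamma\in(0,1/8)$ such that $0\le D_\eta(1)-D_0(1)\le n^{-\gamma}$ for large $n$ and, with probability $1-O(1/n)$,*

$$
\log\det\{I+\eta(Z'Z/n)^{-1}\}\le n^{1-\gamma}.
$$

Put $\varphi(x)=-x-(1-x)\log(1-x)$. Among the multiples of a given weight, the infimum defining $D_0(1)$ is attained when $\langle w\rangle=1-sc$. Therefore $D_0(1)=n^{-1}\log\det T_s+\varphi(sc)-\rho_s$. The two lemmas give, with probability $1-O(1/n)$,

$$
n^{-1}\log\det(Z'Z/n)=n^{-1}\log\det T_s+\varphi(sc)-\rho_s+O(n^{-\gamma}). \tag{A.4}
$$

Here $Z=(Y,X_{s-1})$, and $X_s$ has the same distribution. A union bound makes (A.4) simultaneous for all these matrices.

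Now $\det\hat\Sigma_j$ is the ratio of the determinants in (A.4) for $(Y,X_j)$ and $X_j$. Moreover, $\det\Sigma_j=\det T_{j+1}/\det T_j$ and $\varphi((j+1)c)-\varphi(jc)=-\omega(j)$. The theorem follows. ∎

### A.5. The proof of Lemma A.2

Deterministic approximations for regularized Gram matrices with independent columns are well known [8, 20]. We need an explicit error that is uniform in $v$, and we obtain it by replacing one frequency at a time. The recursive choice of the weights is in the spirit of adaptive interpolation [3].

*Step 1: a circular process.* Construct $Z^\circ$ in the same way as $Z$, from the $n$-periodic extension of $\varepsilon_1,\dots,\varepsilon_n$. By (2.4), the rows of $Z-Z^\circ$ with $t>s+r(\log n)^2$ have mean square smaller than any power of $n$. Next remove from $Z^\circ$ its Fourier components at the real roots of unity, which is a change of rank at most two.

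With probability $1-O(1/n)$, $Z-Z^\circ$ is then the sum of a matrix of rank $\lesssim1$ and a matrix of norm at most $n^{-2}$, and $\|Z\|,\|Z^\circ\|\le n^C$. By interlacing, replacing $Z$ by $Z^\circ$ changes $\log\det(\eta I+Z'VZ/n)$ by $\lesssim1$, uniformly in $v$.

The discrete Fourier transform gives $Z^{\circ\prime}VZ^\circ/n=\sum_iU_iU_i'$. The sum is over the roots of unity $z_i$ in the upper half plane, and

$$
U_i=\{2v(z_i)/n\}^{1/2}(\operatorname{Re}\zeta_i,\operatorname{Im}\zeta_i).
$$

The $\zeta_i$ are independent circular complex Gaussian vectors with covariance matrices $F_s(z_i)$. Put $\Gamma_i=v(z_i)\operatorname{Re}F_s(z_i)/n$. Then $E[U_i'SU_i]=\operatorname{tr}(S\Gamma_i)I_2$ for every real symmetric $S$, and $\|\Gamma_i\|\lesssim1/(n\eta)$.

*Step 2: the expectation.* The infimum defining $D_\eta^\circ(v)$ may be restricted to values $w_i=w(z_i)\in(0,1]$. For such values, put

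$$
R_i=\eta I+2\sum_{l<i}w_l\Gamma_l+\sum_{l>i}U_lU_l',\qquad \tau_i=E\operatorname{tr}(R_i^{-1}\Gamma_i).
$$

Given $R_i$, the entries of $U_i'R_i^{-1}U_i$ are Gaussian quadratic forms with variances $\lesssim1/(n\eta^4)$. Removing one $U_l$ changes $\operatorname{tr}(R_i^{-1}\Gamma_i)$ by at most $2\|\Gamma_i\|/\eta$. By the Efron–Stein inequality, this trace also has variance $\lesssim1/(n\eta^4)$.

The Hessian of $\log\det(I+\cdot)$ has norm at most one on the positive semidefinite cone. Hence each of the relations

$$
E\log\det(I_2+U_i'R_i^{-1}U_i)\approx2\log(1+\tau_i),\qquad E\log\det(I+2w_iR_i^{-1}\Gamma_i)\approx2w_i\tau_i
$$

has error $\lesssim1/(n\eta^4)$. Telescoping gives, with error $\lesssim\eta^{-4}$,

$$
\begin{aligned}
E\log\det\Big(\eta I+\sum_iU_iU_i'\Big)\approx{}&\log\det\Big(\eta I+2\sum_iw_i\Gamma_i\Big)+2\sum_i(w_i-1-\log w_i)\\
&-2\sum_i\big[w_i(1+\tau_i)-1-\log\{w_i(1+\tau_i)\}\big].
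\end{aligned}
$$

The terms in square brackets are nonnegative. Since $\tau_i$ depends only on $w_1,\dots,w_{i-1}$, we can make all of them vanish by choosing $w_i=1/(1+\tau_i)$ recursively. The expectation therefore equals $nD_\eta^\circ(v)$ up to an error $\lesssim n^{1/2}$.

*Step 3: uniform concentration.* As a function of $(\varepsilon_1,\dots,\varepsilon_n)$, $\log\det(\eta I+Z^{\circ\prime}VZ^\circ/n)$ has Lipschitz constant at most $(sK\|V\|/\eta)^{1/2}\lesssim1/\eta$. Rounding the logarithms of the eigenvalues of $V$ down to multiples of $1/n$ changes it by at most one. The rounding leaves at most $e^{Cn\log n}$ matrices.

By Gaussian concentration and a union bound, all deviations from the expectation are $\lesssim n^{1/2}/\eta\lesssim n^{5/8}$, with probability at least $1-e^{-n}$. This proves the first assertion.

*Step 4: Riemann sums.* We use the identities

$$
\log\det T=\min_{S>O}\{\operatorname{tr}(ST)-\log\det S-sp\},\qquad \min_{w>0}(w\tau+w-1-\log w)=\log(1+\tau).
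$$

For every $\eta>0$, they give

$$
D_\eta(v)=\min_{O<S\le\eta^{-1}I}\Big\{\frac{\eta\operatorname{tr}S-\log\det S-sp}n+\Big\langle\log\Big(1+\frac vn\operatorname{tr}(SF_s)\Big)\Big\rangle\Big\}. \tag{A.5}
$$

The same formula holds for $D^\circ_\eta(v)$ with $\langle\cdot\rangle^\circ$. Since $\|F_s\|+\|dF_s/d\theta\|\lesssim1$, the integrand and its Lipschitz constant are $\lesssim1/\eta$, uniformly in $S$. The two averages differ by $\lesssim1/(n\eta)$, which proves the second assertion. ∎

### A.6. The proof of Lemma A.3

*The deterministic bound.* Let $J(w)$ be the functional whose infimum is $D_0(1)$. Take a weight with $J(w)\le D_0(1)+\epsilon$, where $\epsilon\le1$, and put $\psi(t)=\langle\log(1+t/w)\rangle$. We have $T_s(w)\ge K^{-1}\langle we_se_s^*\rangle\otimes I_p$. Applying (2.5) to white noise gives

$$
n^{-1}\log\det\{I+tT_s(w)^{-1}\}\le sc\,\psi(Kt). \tag{A.6}
$$

Since $T_s(w+t)\le T_s(w)+KtI$, it follows that

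$$
-\epsilon\le J(w+t)-J(w)\le(1-\delta_0)\psi(K^2t)+t-\psi(t). \tag{A.7}
$$

Using $\psi(K^2t)\le\psi(t)+2\log K$ in (A.7), we first obtain $\psi(1)\le C$. For $t<1$, iterate (A.7) $L=\lfloor\log(1/t)/(4\log K)\rfloor$ times. As $K^{2L}t\le t^{1/2}$,

$$
\psi(t)\le C(1-\delta_0)^L+(t^{1/2}+\epsilon)/\delta_0\le C(t^{\gamma_0}+\epsilon)
$$

for some $\gamma_0\in(0,1/2]$ depending only on $K$ and $\delta_0$. By (A.6), $D_\eta(1)\le J(w)+\psi(K\eta)$. Letting $\epsilon\to0$ gives

$$
0\le D_\eta(1)-D_0(1)\le C\eta^{\gamma_0}. \tag{A.8}
$$

*The random bound.* Put $\gamma_1=\gamma_0/16$, $M=\lceil n^{1-\gamma_1}\rceil$ and $n'=n-sM$. Let $G_0=n^{-1}\sum_{t=1}^{n'}x_{s,t}x_{s,t}'$, with eigenvalues $\mu_i$.

Since $n'/n\to1$, Lemma A.2 and (A.8) apply with the sample size $n'$ and the ridge parameters $\eta n/n'$ and $2\eta n/n'$. With probability $1-O(1/n)$, they give

$$
(\log2)\sum_i\frac\eta{\mu_i+\eta}\le\log\frac{\det(G_0+2\eta I)}{\det(G_0+\eta I)}\le Cn^{1-2\gamma_1}.
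$$

Hence, for large $n$, the number $q$ of eigenvalues $\mu_i\le\eta$ is at most $M$, and

$$
\sum_{\mu_i>\eta}\log\mu_i\ge\log\det(G_0+\eta I)-M.
$$

Replace these $q$ eigenvalues by zero, and add the rows with indices $t_i=n'+is$, $i=1,\dots,q$. We obtain

$$
\det(Z'Z/n)\ge\prod_{\mu_i>\eta}\mu_i\ \prod_{i=1}^q(d_i^2/n),
$$

where $d_i$ is the distance of $x_{s,t_i}$ from the span of the retained eigenvectors and the rows added before it. This span is a proper subspace determined by the process up to time $t_i-s$.

Given that past, $x_{s,t_i}$ is Gaussian with covariance matrix at least $K^{-1}I$. Indeed, the inverse of the linear map from the $s$ new innovations to $x_{s,t_i}$ is a triangular Toeplitz section of $\Phi$, whose norm is at most $K^{1/2}$. The conditional probability that $d_i<n^{-2}$ is therefore at most $Cn^{-2}$. Thus, with probability $1-O(1/n)$,

$$
\log\det(Z'Z/n)\ge\log\det(G_0+\eta I)-CM\log n.
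$$

Finally, $Z'Z/n-G_0$ has rank at most $sM$ and, with probability $1-O(1/n)$, norm at most $n^C$. So $\log\det(Z'Z/n+\eta I)-\log\det(G_0+\eta I)\lesssim M$. The lemma follows for any $\gamma<\gamma_1$. ∎

### A.7. The proof of Theorem 3.3

Put $d_s=1-sc$ and

$$
Q_s(w)=\langle\log w\rangle-d_s\log\langle w\rangle-n^{-1}\log\{\det T_s(w)/\det T_s\}.
$$

This functional is invariant under scaling of $w$, and its supremum is $\rho_s$.

The ratio $\det T_{s+1}(w)/\det T_s(w)$ is the determinant of the prediction error covariance matrix of order $s$ for the spectral density $wf$. It is therefore nonincreasing in $s$. For $w=1$ and $s\ge r$, it equals one. Hence $Q_s(w)$ is convex in $s\ge r$, and so is $\rho_s$. This proves (i).

*Sufficiency in (ii).* If all the normalized traces tend to zero, then $\max|g|\to0$ by (2.3) and (2.4). For $r\le s\le k+1$, (2.5) and Jensen's inequality give, for large $n$,

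$$
0\le\rho_s\le\sup_{\langle w\rangle=1}\langle(d_s-g)\log w\rangle=\langle(d_s-g)\log(1-g/d_s)\rangle\to0.
$$

*Existence of a maximizer.* Fix $s\le k+1$. For $\eta>0$, let $S_\eta$ attain (A.5) with $v=1$, and put $w_\eta=\{1+\operatorname{tr}(S_\eta F_s)/n\}^{-1}$. Joint minimality in $(S,w)$ gives $S_\eta=\{\eta I+T_s(w_\eta)\}^{-1}$. Thus $\langle1-w_\eta\rangle=n^{-1}\operatorname{tr}\{S_\eta T_s(w_\eta)\}\le sc$.

The set $\{w\in L^\infty:0\le w\le1,\ \langle w\rangle\ge\delta_0\}$ is weak-star compact. The smallest eigenvalue of $\langle we_se_s^*\rangle$ is positive and continuous on it. So $S_\eta$ and $1/w_\eta$ are bounded by constants depending only on $s$, $K$ and $\delta_0$.

Letting $\eta\to0$ along a subsequence, we obtain a weight $w_0$ with $w_0+h_s[w_0]=1$. The weight $w=w_0/d_s$ is bounded above and below, uniformly in $n$, and it satisfies

$$
\langle w\rangle=1,\qquad d_sw+h_s[w]=1. \tag{A.9}
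$$

It maximizes $Q_s$, because (2.5) gives $Q_s(\tilde w)-Q_s(w)\le d_s\langle w\log(\tilde w/w)\rangle\le0$ whenever $\langle\tilde w\rangle=1$.

*Necessity in (ii).* Suppose that $\kappa(j)\to0$, so that $\kappa(r+1)\to0$ by (i). Take $s=r+1$ and the maximizer $w$ above. Convexity gives $Q_{s+1}(w)\ge2\rho_s-\rho_{s-1}$, that is,

$$
\rho_{s+1}-Q_{s+1}(w)\le\kappa(r+1)\to0.
$$

The function $t\mapsto Q_{s+1}(w+t)$ has a bounded second derivative in a fixed neighborhood of zero. Its first derivative at zero must therefore tend to zero. By (A.9), this derivative equals $c-\langle(h_{s+1}[w]-h_s[w])/w\rangle$.

Let $\Phi_w$ be the prediction error filter of order $s$ for $wf$, with $\Phi_w(0)=I_p$, and let $\Omega=\langle w\Phi_wf\Phi_w^*\rangle$. Block inversion gives

$$
(h_{s+1}[w]-h_s[w])/w=n^{-1}\operatorname{tr}(\Omega^{-1}\Phi_wf\Phi_w^*).
$$

By optimality, $\Omega\le\langle w\Phi f\Phi^*\rangle=I_p$. Since $\langle\Phi_w\Psi\rangle=I_p$, the average of the last display is at least $c+n^{-1}\langle\|\Phi_w\Psi-I_p\|_F^2\rangle$. Hence

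$$
n^{-1}\langle\|\Phi_w\Psi-I_p\|_F^2\rangle\to0. \tag{A.10}
$$

The normal equations $\langle w\Phi_w\Psi(z^l\Psi)^*\rangle=O$, $1\le l\le s$, imply $\langle w\operatorname{tr}\{\Phi_w\Psi(z\dot\Phi\Psi)^*\}\rangle=0$. By (A.10) and (2.3), we conclude that $\langle wg\rangle\to0$.

Now (A.9) and the inequality $T_s(w^2)\ge T_s(w)T_s^{-1}T_s(w)$ yield

$$
1-d_s\langle w^2\rangle=n^{-1}\operatorname{tr}\{T_s(w)^{-1}T_s(w^2)\}\ge n^{-1}\operatorname{tr}\{T_s^{-1}T_s(w)\}=sc+\langle wg\rangle.
$$

Thus $\langle(w-1)^2\rangle=\langle w^2\rangle-1\to0$. It follows that $\|T_s(w)-T_s\|\to0$ and $\langle|h_s[w]-h_s|\rangle\to0$. By (A.9), $\langle|g|\rangle\to0$. The Fourier coefficients $n^{-1}\operatorname{tr}\mathcal A^l$ of $g$ therefore tend to zero. ∎

### A.8. The proof of Theorem 3.4

We use the identity

$$
\det(N'WN)\det(Z'Z)=\det(W)\det(Z'W^{-1}Z)\qquad(W>O),
$$

which is familiar from restricted maximum likelihood [16]. The lower bound below reweights each frequency by $1/(1-h_s)$. A related use of leverages, to remove the inversion bias of subsampled matrices, appears in [12]; see also [13] for leverage weights in regression.

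For a symmetric circulant matrix $W\ge O$, put

$$
H(W)=\log\det(Z'Z/n)+\log\det(N'WN)-\operatorname{tr}W+n.
$$

If $W>O$, then $H(W)=\log\det(Z'W^{-1}Z/n)+\log\det W-\operatorname{tr}W+n$. Optimizing the scale of $W$ and using (A.4), we have

$$
\begin{aligned}
\max H&=\log\det(Z'Z/n)+\mathcal R(Z)-n\varphi(sc)\\
&=\log\det T_s+\mathcal R(Z)-n\rho_s+O(n^{1-\gamma}).
\end{aligned} \tag{A.11}
$$

Here and below, we work on the events of Lemmas A.2 and A.3 for all the matrices $Z$ concerned.

*Upper bound.* Let $W$ maximize $H$. Let $\Pi$ be the projection onto the real Fourier space of one frequency, and suppose that the eigenvalue $\mu$ of $W$ on it is positive. The first-order condition is

$$
\mu\operatorname{tr}\Pi=\operatorname{tr}\{\Pi W^{1/2}N(N'WN)^{-1}N'W^{1/2}\}\le\operatorname{tr}\Pi.
$$

Hence $W\le I$. The matrix $W_\eta=(1-\eta)W+\eta I$ lies between $\eta I$ and $I$, and $H(W_\eta)\ge H(W)-3\eta n$.

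Let $w$ be a weight with values in $[\eta,1]$ that interpolates the eigenvalues of $W_\eta$. Put $u=1/h_s^+$. This function is bounded below and has Lipschitz constant $\lesssim1$. Apply Lemma A.2 with $v=1/w$, and use the trial weight $wu$ in $D_\eta^\circ(v)$. The uniformity in that lemma permits this data-dependent choice. Since $u\le1$,

$$
\begin{aligned}
n^{-1}H(W_\eta)&\le n^{-1}\log\det(\eta I+\langle uF_s\rangle^\circ)-\langle\log u\rangle^\circ+n^{-1/3}\\
&\le n^{-1}\log\det T_s(u)-\langle\log u\rangle+C\eta.
\end{aligned}
$$

By concavity, $n^{-1}\log\{\det T_s(u)/\det T_s\}\le\langle h_s(u-1)\rangle=\langle1-h_s^+\rangle$. Together with (A.11), this proves (3.4).

*Lower bound.* Under assumption 3, $w_0=1-h_s$ is bounded away from zero and has Lipschitz constant $\lesssim1$. Put $v=1/w_0$. Since $V\ge I$, the random bound of Lemma A.3 also holds with $Z'VZ$ in place of $Z'Z$. Lemma A.2 then gives

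$$
n^{-1}\log\det(Z'VZ/n)\ge D_0(v)-Cn^{-\gamma}.
$$

By (2.5),

$$
D_0(v)\ge n^{-1}\log\det T_s+\inf_w\langle h_s\log(w/w_0)+w-1-\log w\rangle.
$$

The integrand is minimized pointwise at $w=w_0$, so the infimum is $\langle w_0-1-\log w_0\rangle$. Up to a Riemann sum error $\lesssim1/n$, this cancels $n^{-1}(\log\det V^{-1}-\operatorname{tr}V^{-1}+n)$. Thus $H(V^{-1})\ge\log\det T_s-Cn^{1-\gamma}$.

With (A.11) and (3.4), we obtain $n^{-1}\mathcal R(Z)=\rho_s+O(n^{-\gamma})$. The formula for $\mathcal L^\dagger(j)$ follows from Theorem 3.2. ∎

### A.9. The proof of Corollary 3.3

For $i<j$, we have $\omega(j)-\omega(i)=\int_{ic}^{jc}\int_0^c(1-x-y)^{-1}\,dy\,dx$. Hence

$$
(j-i)p^2\le n^2\{\omega(j)-\omega(i)\}\le\frac{(j-i)p^2}{1-(j+1)c}. \tag{A.12}
$$

By Theorem 3.4, uniformly in $j$,

$$
\mathrm{IC}_m^\dagger(j)-\mathrm{IC}_m^\dagger(r)=n\log\det\Sigma_j-n^2\{\omega(j)-\omega(r)\}+m(j)-m(r)+o_p(p^2).
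$$

For $j>r$, the first term vanishes. By (2.1) and (A.12), the deterministic part is then at least $p^2/C$ in both cases of (i). For $j<r$, the signal condition and (A.12) make it at least $p^2$. This proves (i).

In (ii), the deterministic part is $n\log\det\Sigma_j+(j-r)p^2/\log n$, and the error is $O_p(n^{2-\gamma})=o_p(p^2/\log n)$. For $j>r$, the deterministic part is at least $p^2/\log n$. For $j<r$, (2.2) and $rp<n$ show that it is at least $np(\delta_*/K^2-1/\log n)$. This proves (ii). ∎
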